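# A SIZED SECANT METHOD WITH SKIPPED UPDATES AND A LINEAR RATE FOR EVERY CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known general complexity bounds for secant methods grow polynomially with a condition number or depend on regularity of the Hessian. We show that sizing, combined with skipping of updates, removes both restrictions. The methods considered take steps of prescribed length along the quasi-Newton direction. After each step the matrix is either kept or replaced by a positive definite self-scaling Broyden update that satisfies the secant equation for that step. The sized BFGS, DFP and SR1 updates are all allowed.

Let $f$ be any finite convex function on $\Re^n$, smooth or not, with a minimizer in a given ball. We give a deterministic method whose best function value converges linearly, at a rate that depends only on $n$. It reduces the error to $\epsilon$ times the variation of $f$ over the ball in $O(n^{14}\log(2/\epsilon))$ subgradient evaluations. A simpler method selects sized SR1 updates by tossing a coin. With probability at least $1/2$, it attains accuracy $\epsilon$, relative to a local Lipschitz constant, in $O(n^2\log^4(2/\epsilon))$ evaluations. The methods are not descent methods, and the absolute constants are large.

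**Key words:** secant methods, quasi-Newton methods, sizing, self-scaling Broyden class, nonsmooth convex minimization, linear convergence, oracle complexity.

## 1 Introduction

We study secant methods for the problem

$$(P)\qquad \min_{x\in\Re^n} f(x),$$

where $f:\Re^n\to\Re$ is convex and one subgradient $g_k$ is available at each iterate $x_k$. The iteration is

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k,\qquad \alpha_k>0,\tag{1.1}$$

with $B_k$ symmetric positive definite (spd). Either the update is skipped, so that $B_{k+1}=B_k$, or $B_{k+1}$ is a self-scaling Broyden update of $B_k$ with

$$B_{k+1}(x_{k+1}-x_k)=g_{k+1}-g_k.\tag{1.2}$$

Wolkowicz and Zhao [15] ask what makes an update good. They treat the eigenvalues of the scaled update, together with the sizing factor, as competing criteria. Their tests, like those of Contreras and Tapia [2], favour selective use of the sizing introduced by Oren and Luenberger [12]. Their criteria compare single updates. Here we ask how good a whole run of sized updates can be. In particular, can it converge linearly on every convex function at a rate that depends only on $n$, as the ellipsoid method does?

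Powell [13] proved global convergence of BFGS for smooth convex functions. The explicit bounds of Jin, Jiang and Mokhtari [8] are polynomial in the condition number, and those of Jin and Mokhtari [9] require a form of self-concordance. For nonsmooth functions, Lewis and Overton [10] observed linear convergence in experiments. Convergence has been proved for special classes [6] and for safeguarded variable metric frameworks [3], while Xie [16] gives convex examples on which BFGS with a line search fails. We know of no earlier method of the form (1.1), (1.2) whose complexity on all convex functions is polynomial in $n$ and $\log(1/\epsilon)$.

We give two such methods. Both need a ball that contains a minimizer.

- A randomized method with sized SR1 updates needs $O(n^2\log^4(2/\epsilon))$ steps to reach error $\epsilon$ times a local Lipschitz constant, with probability at least $1/2$ (Theorem 2.3). The power of $n$ is that of the ellipsoid method. For globally Lipschitz functions, sized BFGS or DFP updates may be used, with $n^4$ in place of $n^2$.
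- A deterministic method, with any of these updates, needs $O(n^{14}\log(2/\epsilon))$ steps to reach error $\epsilon$ times the variation of $f$ over the ball (Theorem 3.1).

Each step costs one subgradient and $O(n^2)$ operations. Arithmetic is exact.

The proofs balance two criteria on the eigenvalues of the sized update. Their product should be large, so that an ellipsoid around the minimizer loses volume. Their growth along the direction to the minimizer should be small, so that the minimizer stays in the ellipsoid. Sizing by half the Oren–Luenberger factor secures the first, and updating rarely secures the second. The main difficulty is that (1.2) forces a badly conditioned update when the step is nearly orthogonal to the change in the gradient. We show that, for a convex function and suitable step lengths, this cannot persist without progress of another kind.

The volume argument comes from the ellipsoid method [11, 14]. Dilating space along a difference of subgradients is the idea of Shor's $r$-algorithm [14], which does not impose (1.2). Alternating first order steps with occasional rescaling is the idea of the rescaled perceptron and related algorithms [5, 4]. Guo and Lewis [7] studied BFGS as a rescaling device. The determinant argument for the auxiliary matrix in Section 3 resembles the one used in online row sampling [1].

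After fixing notation, we give the basic estimates and the randomized method in Section 2. Section 3 contains the main result.

### 1.1 Preliminaries

After an affine change of variables, $x_0=0$ and the given ball is $\Omega=\{x:|x|\le1\}$, where $|\cdot|$ is the Euclidean norm. Let $x_*$ minimize $f$ over $\Omega$, and let $f_*=f(x_*)$. The iterates may leave $\Omega$. If a zero subgradient is met, then (P) is solved and the method stops.

For a step from $x$ to $x_+$, put

$$s=x_+-x,\quad y=g_+-g,\quad b=y^ts,\quad c=s^tBs,\quad w=\frac yb-\frac{Bs}c .$$

For $b>0$, the *self-scaling Broyden class* is

$$B_+(t,\phi)=t\Big(B-\frac{Bss^tB}{c}+(1-\phi)\,c\,ww^t\Big)+\frac{yy^t}{b}.$$

Since $w^ts=0$, each member satisfies $B_+s=y$.

Along with $B$ we keep a scalar $\rho>0$ that controls the step length. We write

$$M=B/\rho^2,\qquad \|v\|_M=(v^tMv)^{1/2},\qquad \|g\|_M^*=(g^tM^{-1}g)^{1/2},$$

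and $\gamma=\|g\|_M^*$, $\gamma_+=\|g_+\|_M^*$. Multiplying $M$ by a scalar means changing $\rho$ and keeping $B$. A *step of length* $\ell$ is

$$x_+=x-\ell M^{-1}g/\gamma,$$

which has the form (1.1). The step is *flat* if $b<\ell\gamma/4$, that is, if the Wolfe curvature condition with constant $3/4$ fails.

To *update* means to set

$$t=\frac b{2c},\qquad B_+=B_+(t,\phi),\qquad \rho_+^2=t\rho^2,\qquad -1\le\phi\le1.\tag{1.3}$$

The choice of $\phi$ may depend on the past. The values $\phi=1,0,-1$ give the sized BFGS, DFP and SR1 updates. For this fixed $t$, the efficient class of [15] is $\phi\ge-1$. The pair $(t,\phi)$ need not lie in the two parameter efficient region of [15], which also penalizes $|t-1|$.

These definitions are invariant under linear changes of variables. When $M$ is fixed we may therefore assume $M=I$, and we then write $\hat g=g/|g|$.

## 2 Randomly Selected Updates

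We begin with the effect of one update and of one step.

**Lemma 2.1** *Suppose that $b>0$, and put*

$$v=\|s\|_M\,\frac yb,\qquad q=\|s\|_M\Big(\frac{2y}b-\frac{Bs}c\Big).\tag{2.1}$$

*Then the update (1.3) is spd, and*

1. $\det M_+\ge2\det M$;
2. $M_+\preceq M+qq^t$, *with equality if* $\phi=-1$;
3. $\|q\|_M^*\le2\|v\|_M^*$ *and* $M_+\succeq M/(2(\|v\|_M^*)^2)$.

**Proof.** Take $M=I$ and $\hat s=s/|s|$. Then $v^t\hat s=1$, $q=2v-\hat s$ and $|q|^2=4|v|^2-3$. Substitution in (1.3) gives

$$M_+=I-\hat s\hat s^t+(1-\phi)(v-\hat s)(v-\hat s)^t+2vv^t .$$

This matrix decreases as $\phi$ increases, and it equals $I+qq^t$ at $\phi=-1$. This proves 2, and the lower bounds need only be checked at $\phi=1$.

If $n=1$, then $M_+=2$. Otherwise, $M_+$ is the identity on the orthogonal complement of a plane containing $\hat s$ and $v$. Choose an orthonormal basis of that plane with $\hat s=(1,0)$ and $v=(1,\theta)$. In this basis $M_+$ acts as

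$$\begin{pmatrix}2&2\theta\\2\theta&1+2\theta^2\end{pmatrix}.$$

The determinant is $2$ and the trace is $1+2|v|^2\le3|v|^2$. Both eigenvalues are therefore at least $2/(3|v|^2)$. □

**Lemma 2.2** *For a step of length $\ell$ and any point $z$, put $u=g^t(x-z)/\gamma$. Then*

$$\|x_+-z\|_M^2=\|x-z\|_M^2-2\ell u+\ell^2,\tag{2.2}$$

$$\gamma u\ge f(x)-f(z),\qquad f(x)-f(x_+)\ge\ell\gamma-b,\qquad \gamma_+\ge\gamma-b/\ell.\tag{2.3}$$

**Proof.** Expanding the square gives (2.2). The first inequality in (2.3) is the subgradient inequality at $x$. For the others, note that $-g_+^ts=\ell\gamma-b$. This number is at most $f(x)-f(x_+)$ by convexity, and at most $\ell\gamma_+$ by the Cauchy–Schwarz inequality. □

### 2.1 A Polynomial Bound

A step that is not flat is called *steep* if $\gamma_+>8\gamma$, and *regular* otherwise.

**Method R.** Given $N$, put $\sigma=4/\sqrt N$ and $p=p_0/\sqrt N$. Start with $B=I$ and $\rho=1$, and take $N$ steps of length $\sigma$. After each regular step, update with probability $p$, using an independent coin. In all other cases keep $B$ and $\rho$.

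**Theorem 2.3** *There are absolute constants $p_0\in(0,1)$ and $C$ with the following property. Let $f:\Re^n\to\Re$ be convex, and let $G>0$ and $0<\epsilon\le1$. With probability at least $1/2$, Method R gives*

$$\min_{k\le N}f(x_k)-f_*\le\epsilon G$$

*in each of the following cases:*

1. *every update has $\phi=-1$, all subgradients at points with $|x|\le7$ have norm at most $G$, and $N\ge Cn^2\log^4(2/\epsilon)$;*
2. *the updates have any $\phi\in[-1,1]$, all subgradients on $\Re^n$ have norm at most $G$, and $N\ge Cn^4\log^4(2/\epsilon)$.*

**Proof.** For the analysis only, choose $z$ uniformly from the ball of radius $\epsilon/4$ about $x_*$, independently of the coins. Then $|z|^2\le2$ and $f(z)\le f_*+\epsilon G/4$.

Put $\gamma_k=\|g_k\|^*_{M_k}$ and $u_k=g_k^t(x_k-z)/\gamma_k$. For a regular step $k$, put

$$\xi_k=\big(q_k^t(x_{k+1}-z)\big)^2,$$

with $q_k$ given by (2.1). Let $\Xi_k$ be the sum of the $\xi_i$ over the steps $i<k$ that were followed by an update. Since $N\sigma^2=16$, Lemma 2.1 and (2.2) give

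$$\|x_k-z\|_{M_k}^2+2\sigma\sum_{i<k}u_i\le18+\Xi_k\qquad(k\le N),\tag{2.4}$$

$$\|x_{k+1}-z\|_{M_k}^2+2\sigma\sum_{i\le k}u_i\le18+\Xi_k\qquad(k<N).\tag{2.5}$$

Put $U=\lceil2n\log_2(160/\epsilon)\rceil$. Let $\nu$ be the first index $k$ at which $f(x_k)\le f_*+\epsilon G$, or $\Xi_k>1$, or $U$ updates have been made, or $k=N$. For $k<\nu$ we have $u_k\ge0$, and (2.5) gives

$$\|x_{k+1}-z\|_{M_k}\le5,\qquad \sum_{i<\nu}u_i\le\frac{19}{2\sigma}\le3\sqrt N.\tag{2.6}$$

If the method fails, then one of the following three cases occurs. We show that each has probability at most $1/8$.

*Case (i): $\Xi_\nu>1$.* Consider a regular step $k<\nu$, in coordinates with $M_k=I$. We have $b\ge\sigma|g_k|/4$ and $|g_{k+1}|\le8|g_k|$. Hence $|v|\le36$ and $|q_k|\le72$, and (2.6) gives $\xi_k\le360^2$.

Suppose also that $k+1<\nu$, and put $u'=\hat g_{k+1}^t(x_{k+1}-z)\ge0$. Whether or not an update is made, part 3 of Lemma 2.1 gives $u'\le51u_{k+1}$. Moreover,

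$$q_k=\frac{2\sigma}{b}(g_{k+1}-g_k)+\hat g_k,\qquad \hat g_k^t(x_{k+1}-z)=u_k-\sigma .$$

Therefore $|q_k^t(x_{k+1}-z)|\le64u'+9(u_k+\sigma)$, and

$$\xi_k\le360\,(64\cdot51\,u_{k+1}+9u_k+9\sigma).$$

By (2.6), the sum of $\xi_k$ over all regular steps $k<\nu$ is at most $C_1\sqrt N$, with an absolute constant $C_1\ge1$.

The event $k<\nu$, the type of step $k$, and the value $\xi_k$ are determined before the coin for that step is tossed. Thus $\mathbb E\,\Xi_\nu\le pC_1\sqrt N=p_0C_1$. With $p_0=1/(8C_1)$, Markov's inequality bounds the probability of this case by $1/8$.

*Case (ii): $\Xi_\nu\le1$, and $U$ updates have been made at time $\nu$.* By (2.4), $z$ lies in the ellipsoid $\{z:\|x-z\|_M\le5\}$, where $x$ and $M$ are the point and matrix just after the $U$-th update. This ellipsoid does not depend on $z$, and $\det M\ge2^U$. Comparing volumes, the probability of this case is at most

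$$(20/\epsilon)^n\,2^{-U/2}\le1/8 .$$

*Case (iii): the method fails, $\nu=N$, $\Xi_N\le1$, and fewer than $U$ updates are made.* We first show that many steps are regular. For all $k\le N$, (2.4) gives $\|x_k-z\|_{M_k}\le5$. Hence

$$\gamma_k\ge\frac{f(x_k)-f(z)}5\ge\frac{\epsilon G}7 .$$

Under assumption 1 we have $M_k\succeq I$, so that $|x_k|\le7$ and $\gamma_k\le G$. Under assumption 2, Lemma 2.1 gives $\gamma_k\le51^UG$. So all the numbers $\log\gamma_k$ lie in an interval of length

$$D=\log(7/\epsilon)\qquad\text{or}\qquad D=\log(7/\epsilon)+4U,$$

respectively.

Let $N_f$, $N_s$ and $N_r$ count the flat, steep and regular steps. By (2.3), a flat step has $u_k\ge3\sigma/4$ and $\gamma_{k+1}\ge3\gamma_k/4$. Then (2.4) gives $N_f\le19N/24$. The matrix changes only after regular steps, so summing the increments of $\log\gamma_k$ gives

$$D\ge N_s\log8-N_f\log\tfrac43-N_rD .$$

If $N_r\le N/24$, then $N_s\ge N/6$, and this inequality gives $(N_r+1)D\ge N/10$. In either event,

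$$N_r\ge K:=\lfloor N/(24D)\rfloor-1 .$$

Regard the coins as drawn in advance, with the $i$-th coin used at the $i$-th regular step. In the present case the first $K$ coins contain fewer than $U$ successes. By Chebyshev's inequality this has probability at most $4/(pK)\le1/8$, provided that $pK\ge2U+32$. That holds when $N$ exceeds a suitable absolute multiple of $(DU)^2$, which gives the two stated bounds on $N$. □

Taking the best point from $m$ independent runs reduces the failure probability to $2^{-m}$.

## 3 Linear Convergence for Every Convex Function

Two features of the preceding proof prevent a linear rate. The coin can select a harmful update, and the count of regular steps depends on the range $D$ of the gradient norms. We remove the first by recording, in an spd matrix $Q$ of order $n+1$, which updates are known to be harmless. We remove the second by taking a long step whenever the gradient points in a new direction.

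Define

$$\Lambda=5000n,\quad T=4n\Lambda^2,\quad J=\sqrt{6T},\quad \eta=\frac1{5J},\quad \sigma=\frac{\eta^2}{1000nT},\quad \delta=\frac{\sigma\eta^2}{27}.\tag{3.1}$$

Then $\Lambda\le J$, and $\sigma$ is an absolute constant times $n^{-7}$. A step of length $\ell$ is called *usable* if

$$b\ge\eta\,\ell\max(\gamma,\gamma_+).$$

For $z\in\Re^n$, let $\bar z=(1,z)\in\Re^{n+1}$.

**Method D.** Start with $B=I$, $\rho^2=3$ and $Q=I/3$. Repeat the following *cycle*.

1. Compute
$$\sum_j\frac{|g_j^tM^{-1}g|}{\gamma_j\gamma},$$
where $j$ runs over the earlier long steps of this cycle. If the sum is less than $1/2$, put $\tau=\Lambda$ and call the step *long*. Otherwise put $\tau=1$. Take a step of length $\tau\sigma$.

2. If the step is usable, define $h\in\Re^{n+1}$ by $h^t\bar z=q^t(x_+-z)$ for all $z$, with $q$ given by (2.1).

   (a) If $h^tQ^{-1}h\le1/4$, update by (1.3) and replace $Q$ by $Q-hh^t$.

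   (b) Otherwise, replace $Q$ by $Q+\delta hh^t$ and take one more step, with $\tau=1$.

   In both cases, divide $M$ and $Q$ by $1+2T\sigma^2$ and end the cycle.

3. If the step is not usable, look at the string of consecutive flat steps of this cycle that ends with the present step. If their values of $\tau$ sum to at least $J$, multiply $M$ and $Q$ by $1+T\sigma^2$ and end the cycle. Otherwise return to 1.

The matrix $Q$ remains spd, and $M$ is the same for all steps of a cycle. The matrix $B$ changes only in 2(a), where the new matrix satisfies (1.2).

**Theorem 3.1** *Let $f:\Re^n\to\Re$ be convex. For any choice of subgradients and of the parameters $\phi\in[-1,1]$, Method D satisfies*

$$\min_{i\le k}f(x_i)-f_*\le3\,e^{-k\sigma^2/4}\,\Big(\max_\Omega f-f_*\Big),\qquad k=0,1,\ldots,$$

*with $\sigma$ given by (3.1). Thus the factor $\epsilon\in(0,1]$ is attained in $O(n^{14}\log(2/\epsilon))$ steps.*

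The proof rests on two lemmas. The first bounds the length of a cycle without any reference to the size of the gradients.

Both lemmas use two facts about a step that is not usable. By (2.3), such a step has $\gamma_+\ge\gamma-\eta\max(\gamma,\gamma_+)$, and therefore

$$\gamma_+\ge(1-\eta)\gamma,\qquad\text{where }(1-\eta)^J\ge\tfrac12.\tag{3.2}$$

If the step is also not flat, then $\gamma/4<\eta\max(\gamma,\gamma_+)$. Since $\eta<1/4$, this gives

$$\gamma_+\ge\frac{\gamma}{4\eta}.\tag{3.3}$$

**Lemma 3.2** *Each cycle executes instruction 1 at most $T/2$ times and contains at most $3n/2$ long steps. The sum of $\tau^2$ over all its steps is at most $T$.*

**Proof.** Take $M=I$ and number the points of the cycle $x_0,x_1,\ldots$.

Consider the Gram matrix of the unit gradients at $m$ long steps. It has trace $m$ and rank at most $n$, so its squared Frobenius norm is at least $m^2/n$. By instruction 1, the entries to the left of the diagonal in any row have squares summing to at most $1/4$. Hence $m^2/n\le3m/2$, that is, $m\le3n/2$.

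Put $W=T/2$. Over the first $W+1$ steps of a cycle,

$$\sum\tau_k\le\sum\tau_k^2\le W+1+\tfrac32n\Lambda^2\le T.\tag{3.4}$$

It remains to show that the cycle cannot return to instruction 1 after $W$ steps. Suppose that it does. Then none of the steps $0,\ldots,W-1$ is usable, and every string of consecutive flat steps has $\sum\tau_k<J$.

For $i\le k<W$, define

$$d_{ik}=\frac{\hat g_k^t(x_k-x_i)}\sigma,\qquad L_{ik}=\sum_{l=i}^{k-1}\tau_l .$$

Clearly $|d_{ik}|\le L_{ik}$. We claim that

$$d_{ik}\ge-1\qquad\text{whenever }L_{ik}\ge3J.\tag{3.5}$$

Let $r$ be the number of steps among $i,\ldots,k-1$ that are not flat. If $r\le1$, then $L_{ik}<2J+\Lambda\le3J$. So $r\ge2$. The remaining steps form at most $r+1$ flat strings, each with fewer than $J$ steps. By (3.2) and (3.3),

$$\frac{\gamma_k}{\gamma_i}\ge2^{-(r+1)}(4\eta)^{-r}\ge\frac1{2(8\eta)^2}=\frac{150\,T}{128}\ge T .$$

Monotonicity of the subdifferential and (3.4) now give

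$$g_k^t(x_k-x_i)\ge g_i^t(x_k-x_i)\ge-\gamma_i\sigma T\ge-\gamma_k\sigma,$$

which proves (3.5).

Next, sum (2.2) with $z=x_i$ to obtain

$$0\le\frac{|x_W-x_i|^2}{\sigma^2}=\sum_{k=i}^{W-1}(\tau_k^2-2\tau_kd_{ik}).$$

Thus $\sum_k\tau_kd_{ik}\le T/2$. We bound the negative terms in this sum. The indices with $L_{ik}<3J$ have $\sum\tau_k\le3J+\Lambda\le4J$ and $d_{ik}\ge-3J$. The other indices are covered by (3.5). The negative terms therefore have total size at most $12J^2+T$, and

$$\sum_{k=i}^{W-1}|d_{ik}|\le\sum_{k=i}^{W-1}\tau_k|d_{ik}|\le\frac T2+2(12J^2+T)\le25J^2.\tag{3.6}$$

If step $j$ is long and $k>j$, then $d_{j+1,k}-d_{jk}=\Lambda\,\hat g_k^t\hat g_j$. Applying (3.6) with $i=j$ and $i=j+1$, and summing over the long steps, we get

$$\sum_{j\text{ long}}\ \sum_{j<k<W}|\hat g_k^t\hat g_j|\le\frac{3n}2\cdot\frac{50J^2}\Lambda=\frac{9T}{100}.$$

On the other hand, at least $W-3n/2\ge T/4$ steps $k$ are not long. By instruction 1, each contributes at least $1/2$ to the same double sum. The sum is therefore at least $T/8$, a contradiction. □

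For the second lemma, define at the start of each cycle

$$F(z)=\|x-z\|_M^2+\bar z^tQ\bar z,\qquad \Psi=\log\det M+\log\det Q .$$

**Lemma 3.3** *Every cycle increases $\Psi$ by at least $nT\sigma^2$. If $F(z)\le1$ at the start of a cycle, and $f(z)\le f(x_k)$ at all points of the cycle, then $F(z)\le1$ at the start of the next cycle.*

**Proof.** Take $M=I$ during the cycle, and put $u_k=\hat g_k^t(x_k-z)\ge0$. Let $x_e$ be the last point of the cycle. By (2.2) and Lemma 3.2,

$$|x_e-z|^2\le|x_0-z|^2+T\sigma^2-2\sigma\sum_k\tau_ku_k.\tag{3.7}$$

The same estimate at the intermediate points gives $u_k\le|x_k-z|\le2$. We treat the three ways in which the cycle can end.

*Case (i): the cycle ends in 2(a).* By Lemma 2.1, the update increases $\|x_e-z\|_M^2$ by at most $(h^t\bar z)^2$. This is exactly the amount removed from $\bar z^tQ\bar z$. Hence $F(z)\le1+T\sigma^2$ before the final division, and $F(z)\le1$ after it.

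Before the division, $\det M$ has been multiplied by at least $2$, and $\det Q$ by $1-h^tQ^{-1}h\ge3/4$. So $\Psi$ has increased by at least $\log(3/2)\ge\delta/5$.

*Case (ii): the cycle ends in 2(b).* Let $j$ be the usable step, so that $j+1$ is the additional step. We have

$$q=\frac{2\tau_j\sigma}b(g_{j+1}-g_j)+\hat g_j,\qquad \hat g_j^t(x_{j+1}-z)=u_j-\tau_j\sigma .$$

Since step $j$ is usable,

$$|h^t\bar z|=|q^t(x_{j+1}-z)|\le\frac3\eta\,(u_j+u_{j+1}+\Lambda\sigma).$$

Using $u_k\le2$ and $\Lambda^2\sigma\le1$, we obtain

$$\delta(h^t\bar z)^2\le\sigma(u_j^2+u_{j+1}^2+\Lambda^2\sigma^2)\le2\sigma(u_j+u_{j+1})+\sigma^2 .$$

Adding this to (3.7) shows that $F(z)\le1+2T\sigma^2$ before the final division, and $F(z)\le1$ after it. Before the division, $\Psi$ has increased by at least $\log(1+\delta/4)\ge\delta/5$.

In Cases (i) and (ii), the division lowers $\Psi$ by

$$(2n+1)\log(1+2T\sigma^2)\le6nT\sigma^2 .$$

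By (3.1), $\delta/5=1000nT\sigma^2/135\ge7nT\sigma^2$. The net increase is therefore at least $nT\sigma^2$.

*Case (iii): the cycle ends in 3.* Let $j,\ldots,e-1$ be the final string of flat steps. None of them is usable. Since the cycle did not end earlier, $e-1-j<J$. By (3.2), $\gamma_i\ge\gamma_k/2$ for $j\le k\le i<e$. For $j\le k<e$, (2.3) then gives

$$\gamma_ku_k\ge f(x_k)-f(x_e)\ge\frac{3\sigma}4\sum_{i=k}^{e-1}\tau_i\gamma_i\ge\frac{3\sigma\gamma_k}8\sum_{i=k}^{e-1}\tau_i .$$

Consequently,

$$2\sigma\sum_{k=j}^{e-1}\tau_ku_k\ge\frac{3\sigma^2}8\Big(\sum_{k=j}^{e-1}\tau_k\Big)^2\ge\frac38J^2\sigma^2\ge2T\sigma^2 .$$

By (3.7), $F(z)\le1-T\sigma^2$ before the final multiplication, and $F(z)\le1$ after it. The multiplication raises $\Psi$ by $(2n+1)\log(1+T\sigma^2)\ge nT\sigma^2$. □

**Proof of Theorem 3.1.** Fix $k$, and let

$$S=\{z\in\Omega: f(z)\le f(x_i)\text{ for all }i\le k\}.$$

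We may assume that $\min_{i\le k}f(x_i)>f_*$. Since $x_0\in\Omega$, there is then a $\lambda\in(0,1]$ with

$$\min_{i\le k}f(x_i)-f_*=\lambda\Big(\max_\Omega f-f_*\Big).$$

By convexity, $S$ contains $x_*+\lambda(\Omega-x_*)$. If volume is normalized so that $\operatorname{vol}\Omega=1$, then $\operatorname{vol}S\ge\lambda^n$.

Initially $F(z)=(1+2|z|^2)/3\le1$ on $\Omega$, and $\Psi=-(2n+1)\log3$. By Lemma 3.2, at least $k/T-1$ cycles are completed within the first $k$ steps. After the last of them, Lemma 3.3 gives

$$F\le1\ \text{ on }S,\qquad \Psi\ge n\sigma^2(k-T)-(2n+1)\log3.\tag{3.8}$$

The first term of $F$ shows that $\operatorname{vol}S\le(\det M)^{-1/2}$. For the second term, complete the square:

$$\bar z^tQ\bar z=\beta+(z-z_0)^tQ'(z-z_0),\qquad \det Q=\beta\det Q'.$$

Here $0<\beta\le1$, because $Q$ is spd and $S$ is not empty. Thus $\operatorname{vol}S\le(\det Q')^{-1/2}\le(\det Q)^{-1/2}$.

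The geometric mean of the two volume bounds is $e^{-\Psi/4}$. Hence $\lambda^n\le e^{-\Psi/4}$. Using (3.8) and $T\sigma^2\le1$, we conclude that

$$\lambda\le3^{3/4}e^{1/4}e^{-k\sigma^2/4}\le3e^{-k\sigma^2/4}.\qquad\square$$

For smooth problems, the condition number enters the bounds only through its logarithm.

**Corollary 3.4** *Suppose that $f$ is $\mu$-strongly convex, with $\mu$ known, and that its gradient is $L$-Lipschitz. Put $\kappa=L/\mu$, and take for $\Omega$ the ball of radius $R=|g_0|/\mu$ about $x_0$. For $0<\epsilon\le1$, a point with*

$$f(x)-\min f\le\epsilon\,(f(x_0)-\min f)$$

*is found by Method D in $O(n^{14}\log(2\kappa/\epsilon))$ steps. Method R with $\phi=-1$ finds such a point, with probability at least $1/2$, when $N$ is at least a suitable absolute multiple of $n^2\log^4(2\kappa/\epsilon)$.*

**Proof.** The ball contains the minimizer, and $|g_0|^2\le2L(f(x_0)-\min f)$. The variation of $f$ over the ball is at most $2LR^2$. After scaling the ball to radius one, we may take $G=8LR^2$ in part 1 of Theorem 2.3. Both quantities are at most $16\kappa^2(f(x_0)-\min f)$. Now apply Theorems 3.1 and 2.3. □

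## 4 Conclusion

The secant equation and positive definiteness are compatible with a linear rate, depending only on the dimension, for every convex function with a minimizer in a given ball. The classical BFGS, DFP and SR1 formulas suffice. The sizing factor $b/(2c)$ makes each update at least double the determinant of the normalized metric, and the selection rule keeps the better points inside the resulting ellipsoid.

The results concern worst case complexity. Most updates are skipped, the function values need not decrease at each step, and the constants are far too conservative for computation. We have made no numerical tests and claim no superlinear rate. The theorems also say nothing about BFGS with a line search and an update at every step.

Two questions remain. Can one method of the form (1.1), (1.2) combine the two bounds into $O(n^2\log(1/\epsilon))$? Is a polynomial bound possible without skipping?
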